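\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\idiv}{\mathbin{\mathrm{div}}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\While}[2]{\mathbf{while}\ #1\ \mathbf{do}\ #2}
\newcommand{\mat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
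\newtheorem{fact}{Fact}

\title{Polynomial Loops Whose Polynomial Certificates\\ of Non-Termination Are All Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate of non-termination is a satisfiable quantifier-free formula whose models are inputs on which an integer loop runs forever.
Since one of these inputs has to be reachable, the calculus of Frohn and Fuhs aims at certificates with infinitely many models.
We show that such certificates need not exist.
We give a loop with three variables, a polynomial update, and a conjunctive linear guard that diverges on infinitely many inputs, although each of its certificates in polynomial arithmetic with congruences has only finitely many models.
By a variant of this loop, infinite certificates of \emph{eventual} non-termination for polynomial loops cannot always be turned into infinite polynomial certificates of non-termination.
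A second polynomial loop gives the same finiteness result for certificates with exponentiation, and a loop with a division in its guard gives it for certificates with integer division.
In contrast, infinitely many diverging inputs guarantee an infinite certificate if loops and certificates are linear (with congruences), or if both may combine exponentiation and integer division.
Finally, we give a non-terminating linear loop with one disjunction in its guard that has no recurrent set definable with polynomials, exponentiation, and congruences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tools prove non-termination of integer programs in two steps \cite{gupta,fmcad19,ff,loat}.
They first compute a formula that describes diverging inputs of a loop, and then they show that one of its models is reachable.
Frohn and Fuhs \cite{ff} call such a formula a \emph{certificate of non-termination}, and their calculus assembles it from the results of arbitrarily many different techniques.
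The more models the certificate has, the better the chances of the second step.
Accordingly, they ask for certificates that ideally describe infinitely many inputs.
They also list it as an open problem to obtain certificates from descriptions of infinitely many \emph{eventually} non-terminating inputs \cite[Sect.~8.2]{ff}.

However, it is not clear that there is an infinite certificate to be found.
The set of \emph{all} diverging inputs need not be definable in polynomial arithmetic \cite{daixia}, but a certificate is free to describe any subset of it.
Nor does undecidability rule out the existence of certificates, since every single diverging input yields one.

In this paper, we show that listing finitely many inputs may be the best that any technique with polynomial output can do.
Our main example is the loop
\begin{equation}
  \label{loop:e}\tag{\ensuremath{\TT_{euler}}}
  \While{x>0 \land z>0 \land y>z}{\mat{x\\y\\z} \leftarrow \mat{x+1\\(4x+2)\,y\\(2x+1)(2x+2)\,z-(4x+2)\,y+2x+3}}.
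\end{equation}
It diverges on $(1,2,1)$, $(2,12,5)$, $(3,120,37)$, $(4,1680,401)$, and so on.
Yet every quantifier-free polynomial formula that holds for infinitely many diverging inputs also holds for a terminating one.

The framework of \cite{ff} leaves the choice of expressions open and suggests addition, subtraction, multiplication, division, and exponentiation as one possibility.
We settle the existence of infinite certificates for five languages built from these operations.
Our contributions are as follows, where all languages include congruences with constant moduli.
\begin{itemize}
\item All polynomial certificates for \ref{loop:e} are finite (Theorem~\ref{thm:poly}).
  By a variant of this loop, the transformation asked for in \cite{ff} is impossible for polynomial loops and infinite polynomial certificates (Corollary~\ref{cor:eventual}).
\item There is a polynomial loop with infinitely many diverging inputs whose certificates remain finite when exponentiation is added (Theorem~\ref{thm:exp}).
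  The same holds for integer division, with a loop that uses division in its guard (Theorem~\ref{thm:div}).
\item Neither the language with both of these operations nor linear arithmetic has such a loop (Theorems~\ref{thm:full} and~\ref{thm:lin}).
\item A non-terminating linear loop with a disjunctive guard may still have no \emph{recurrent set} that is definable with polynomials and exponentiation (Theorem~\ref{thm:rot}).
\end{itemize}

Section~\ref{sec:preliminaries} fixes the setting.
We treat polynomial arithmetic in Section~\ref{sec:poly}, its extensions in Section~\ref{sec:extensions}, and linear arithmetic in Section~\ref{sec:lin}.
Section~\ref{sec:related} discusses related work and the origins of our tools, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:preliminaries}

\emph{Expressions} are built from integer variables and integer constants.
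We distinguish five languages by their operations:
\[
  \begin{array}{ll}
    \Lin: & +,\ - \\
    \Poly: & +,\ -,\ \cdot \\
    \Exp: & +,\ -,\ \cdot,\ \exp \\
    \Div: & +,\ -,\ \cdot,\ \mathrm{div} \\
    \Full: & +,\ -,\ \cdot,\ \exp,\ \mathrm{div}
  \end{array}
\]
Here, $\exp(a,b) = |a|^{|b|}$ with $0^0=1$, and $a \idiv b = \lfloor a/b \rfloor$ with $a \idiv 0 = 0$.
For each of these languages $\LL$, an \emph{$\LL$-formula} is a Boolean combination of inequations $p>0$, where $p$ is an $\LL$-expression, and \emph{congruences} $m \mid q$, where $m$ is a positive integer constant and $q$ is a $\Poly$-expression (a $\Lin$-expression if $\LL=\Lin$).
Congruences account for terms like $(-1)^x$.
The \emph{modulus} of a formula is the product of the constants $m$ in its congruences.
So if two integer vectors agree modulo the modulus, then they satisfy the same congruences of the formula.

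An \emph{$\LL$-loop} has the form
\[
  \While{\varphi}{\vec{x} \leftarrow \vec{a}(\vec{x})}
\]
where $\vec{x}$ ranges over $\ZZ^d$, the \emph{guard} $\varphi$ is an $\LL$-formula, and the \emph{update} $\vec{a}$ is a vector of $\LL$-expressions.
We write $\vec{a}^n$ for the $n$-th iterate of $\vec{a}$ and call $\{\vec{a}^n(\vec{x}) \mid n \in \NN\}$ the \emph{orbit} of $\vec{x}$.
The \emph{$k$-fold unrolling} of the loop has the guard $\bigwedge_{j<k}\varphi(\vec{a}^j(\vec{x}))$ and the update $\vec{a}^k$.

\begin{definition}[Witnesses, Certificates, Recurrent Sets \cite{ff,gupta}]
A vector $\vec{x} \in \ZZ^d$ is a \emph{witness} (of non-termination) if $\varphi$ holds on its whole orbit.
It is \emph{eventually non-terminating} if its orbit contains a witness.
An \emph{$\LL$-certificate} is a satisfiable $\LL$-formula all of whose models in $\ZZ^d$ are witnesses.
We call it \emph{finite} or \emph{infinite} according to its number of models.
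A \emph{recurrent set} is a non-empty set $R \subseteq \ZZ^d$ such that $\varphi$ holds on $R$ and $\vec{a}(R) \subseteq R$.
\end{definition}

All elements of a recurrent set are witnesses, and unrolling does not change the witnesses.
Our results on certificates add up to the following classification.

\begin{theorem}[Existence of Infinite Certificates]
\label{thm:main}
Let $\LL \in \{\Lin,\Poly,\Exp,\Div,\Full\}$.
Every $\LL$-loop with infinitely many witnesses has an infinite $\LL$-certificate if and only if $\LL \in \{\Lin,\Full\}$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:poly}, \ref{thm:exp}, \ref{thm:div}, \ref{thm:full}, and~\ref{thm:lin} below.
\end{proof}

\section{Certificates in Polynomial Arithmetic}
\label{sec:poly}

We first show that the witnesses of \ref{loop:e} form a single orbit.
Afterwards, we show that polynomials cannot tell late points of this orbit from their neighbors.

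\subsection{A Loop with a Single Diverging Orbit}

For $x \in \NN$, let
\begin{equation}
  \label{eq:xi}
  \xi(x) = \sum_{k \geq 1} \frac{1}{(x+1)\cdots(x+k)} = x!\cdot\eu - \sum_{k=0}^{x} \frac{x!}{k!}
\end{equation}
where $\eu$ is Euler's number.
We have $0<\xi(x)<1$ for $x \geq 1$, and
\begin{equation}
  \label{eq:xi-rec}
  \xi(x+1) = (x+1)\,\xi(x)-1.
\end{equation}
All other solutions of this recurrence are unbounded.
So a loop that applies the recurrence to a fraction $z/y$ and demands $0<z/y<1$ tests whether $z/y=\xi(x)$.
As $\xi(x)$ is irrational, no integer input passes this test.

The loop \ref{loop:e} avoids this by storing only the first $x$ summands of \eqref{eq:xi} in $z/y$.
They form a queue: each iteration removes one summand at the front and appends two at the back.
The queue grows without bound, but each part of it reaches the front at some point, where the guard checks it.

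\begin{lemma}[Witnesses of \ref{loop:e}]
\label{lem:witnesses}
The witnesses of \ref{loop:e} are precisely the vectors $(x,y_x,z_x)$ with $x \geq 1$,
\[
  y_x = \frac{(2x)!}{x!}, \qquad\text{and}\qquad z_x = y_x\,\xi(x)-\xi(2x) = \sum_{k=x+1}^{2x}\frac{(2x)!}{k!}.
\]
\end{lemma}
\begin{proof}
For $x \geq 1$, let $E(x,y,z) = z - y\,\xi(x) + \xi(2x)$ and $b = (2x+1)(2x+2) = (4x+2)(x+1)$.
Applying \eqref{eq:xi-rec} twice yields $\xi(2x+2) = b\,\xi(2x)-(2x+3)$.
So if $(x',y',z')$ is the result of the update, then
\begin{align*}
  E(x',y',z') &= b z-(4x+2)y+(2x+3) - (4x+2)\,y\,\big((x+1)\xi(x)-1\big) + b\,\xi(2x)-(2x+3)\\
  &= b \cdot E(x,y,z).
\end{align*}
Thus, each iteration multiplies $E/y$ by $x+1 \geq 2$.
The guard implies $|E/y|<2$, so every witness satisfies $E=0$.

By \eqref{eq:xi}, the value of $E$ at an integer vector is the sum of an integer and $((2x)!-y\cdot x!)\cdot\eu$.
As $\eu$ is irrational, $E=0$ holds if and only if $y=y_x$ and $z=z_x$.
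Conversely, these vectors satisfy the guard, since $1 \leq z_x < y_x\,\xi(x) < y_x$.
The update preserves $x \geq 1$ and $E=0$, so they are witnesses.
\end{proof}

\begin{example}
For $x=2$, the queue is $z_2/y_2 = \frac{1}{3}+\frac{1}{3\cdot4} = \frac{5}{12}$.
One iteration later, it is $\frac14+\frac1{4\cdot5}+\frac1{4\cdot5\cdot6}=\frac{37}{120}$.
The input $(2,24,10)$ represents the same fraction as $(2,12,5)$, but the new summands are appended at the wrong scale.
It leads to $(3,240,67)$ instead of $(3,240,74)$, and this error grows until the guard fails.
\end{example}

\subsection{Signs of Polynomials Along the Orbit}

Expanding the summands of \eqref{eq:xi} in powers of $1/x$ yields a formal series $\hat\xi = x^{-1}-x^{-3}+\ldots \in \QQ[[1/x]]$, which satisfies \eqref{eq:xi-rec}.
The summands with $k>N$ contribute $O(x^{-N-1})$ to $\xi(x)$, so $\hat\xi$ is the asymptotic expansion of $\xi(x)$ for $x \to \infty$.
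Hence, for each polynomial $G$, the series $G(x,\hat\xi)$ is the asymptotic expansion of $G(x,\xi(x))$.

\begin{lemma}[Transcendence of $\hat\xi$]
\label{lem:transcendence}
The series $\hat\xi$ is transcendental over $\QQ(x)$.
\end{lemma}
\begin{proof}
Otherwise, let $\mu(x) \in \QQ(x)$ be the average of the roots of its minimal polynomial.
The substitution $x \mapsto x+1$ is an automorphism of $\QQ((1/x))$ that maps $\QQ(x)$ onto itself, so the corresponding average for $\hat\xi(x+1)$ is $\mu(x+1)$.
The average for $(x+1)\hat\xi(x)-1$ is $(x+1)\mu(x)-1$.
Thus,
\[
  \mu(x+1) = (x+1)\,\mu(x)-1.
\]
If $\mu$ has a complex pole, choose a pole $w$ with minimal real part.
Then $w-1$ is a pole of the left-hand side, but not of the right-hand side.
So $\mu$ is a polynomial.
It is not zero, and then the two sides have different degrees.
\end{proof}

The next lemma extends this to polynomials whose coefficients depend on $x$ in an arbitrary way, as long as they are polynomially bounded integers.

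\begin{lemma}[Lower Bound at $\xi(x)$]
\label{lem:measure}
For all integers $C,D \geq 1$ there is an $N$ such that the following holds for all sufficiently large $x \in \NN$.
If $f \in \ZZ[X]$ is non-zero, has degree at most $D$, and has coefficients of absolute value at most $x^C$, then $|f(\xi(x))| \geq x^{-N}$.
\end{lemma}
\begin{proof}
Let $n=D+1$ and $m=Cn$.
Choose a non-zero $G \in \ZZ[T,X]$ of degree at most $m$ in $T$ and at most $n$ in $X$ such that the coefficients of $x^m, x^{m-1},\ldots,x^{-nm+1}$ in $G(x,\hat\xi)$ vanish.
This is possible, as these are $(n+1)m$ homogeneous linear equations over $\QQ$ in $(n+1)(m+1)$ unknowns.
By Lemma~\ref{lem:transcendence}, there are $c \neq 0$ and $s \geq nm$ with
\[
  G(x,\xi(x)) = c\,x^{-s}+O(x^{-s-1}).
\]
Let $N=D(s+m+1)$.
All implied constants in this proof depend only on $C$, $D$, and $G$.

Assume $|f(\xi(x))|<x^{-N}$.
Then $f$ is not constant.
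Its leading coefficient is a non-zero integer, so it has a complex root $\beta$ with $|\beta-\xi(x)| < x^{-N/D} = x^{-s-m-1}$.
The polynomial $g(X)=G(x,X) \in \ZZ[X]$ has coefficients of size $O(x^m)$.
Hence, $g(\beta) = c\,x^{-s}+O(x^{-s-1})$.
So for large $x$, we have $g(\beta) \neq 0$ and $|g(\beta)| = O(x^{-(D+1)m})$.

Let $f_0 = a\prod_j (X-\beta_j)$ be the primitive minimal polynomial of $\beta=\beta_1$ in $\ZZ[X]$.
It divides $f$, so its Mahler measure $H=|a|\prod_j\max(1,|\beta_j|)$ is at most that of $f$, which is at most $(D+1)x^C$.
As $f_0$ is irreducible and $g(\beta) \neq 0$, the resultant $a^{\deg g}\prod_j g(\beta_j)$ is a non-zero integer.
With $|g(\beta_j)| = O(x^m)\cdot\max(1,|\beta_j|)^n$ for $j>1$, we obtain
\[
  1 \leq |g(\beta)| \cdot O(x^{(D-1)m}) \cdot H^n = O(x^{-2m+Cn}) = O(x^{-m}).
\]
This is false for large $x$.
\end{proof}

\begin{lemma}[Indistinguishable Neighbors]
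\label{lem:signs}
Let $F \in \ZZ[t,x,y,z]$ and $M \in \NN$.
For all sufficiently large $x \in \NN$ and all integers $t$ with $|t| \leq x$, the numbers $F(t,x,y_x,z_x)$ and $F(t,x,y_x,z_x+M)$ have the same sign.
\end{lemma}
\begin{proof}
After fixing $x \geq 2$ and $|t| \leq x$, we regard $F$ as a polynomial in $\ZZ[y,z]$.
It has degree at most $D$ and coefficients of absolute value at most $x^C$, where $C$ and $D$ do not depend on $t$ and $x$.
If it is zero, there is nothing to show.
Otherwise, let $k$ be its total degree and write its homogeneous part of degree $k$ as $y^k f(z/y)$ with $0 \neq f \in \ZZ[X]$.
For $z \in \{z_x,z_x+M\}$, Lemma~\ref{lem:witnesses} gives $|z/y_x-\xi(x)| \leq (M+1)/y_x$.
Thus,
\[
  F(t,x,y_x,z)/y_x^{k} = f(\xi(x)) + O(x^C/y_x)
\]
with an implied constant that is independent of $t$ and $x$.
We have $|f(\xi(x))| \geq x^{-N}$ by Lemma~\ref{lem:measure}, whereas $y_x \geq x!$.
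So for large $x$, both numbers have the sign of $f(\xi(x))$.
\end{proof}

\begin{theorem}[Finiteness of Polynomial Certificates]
\label{thm:poly}
The loop \ref{loop:e} has infinitely many witnesses, but all of its $\Poly$-certificates are finite.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:witnesses}.
Let $\psi$ be a $\Poly$-certificate with modulus $M$.
By Lemma~\ref{lem:signs}, if $x$ is large enough, then each atom of $\psi$ has the same truth value at $(x,y_x,z_x)$ and at $(x,y_x,z_x+M)$.
The latter vector is not a witness, so $\psi$ holds for neither.
By Lemma~\ref{lem:witnesses}, this leaves only finitely many possible models.
\end{proof}

The absence of quantifiers matters: the witnesses of \ref{loop:e} form a decidable set, which has an existential definition by Matiyasevich's theorem \cite{matiyasevich}.

\subsection{Consequences for the Non-Termination Calculus}

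A completed derivation of the calculus from \cite[Sect.~7]{ff} ends with a certificate or with an unsatisfiable formula.
So on \ref{loop:e}, every combination of techniques that return $\Poly$-formulas covers only finitely many inputs.
The three techniques presented in \cite{ff} yield recurrent sets \cite[Sect.~8.2]{ff}.
Such techniques fail altogether, even with the help of unrolling and auxiliary invariants.

\begin{corollary}[No Polynomial Recurrent Set]
\label{cor:recurrent}
No $\Poly$-formula defines a recurrent set of \ref{loop:e}, or of a loop that results from \ref{loop:e} by unrolling it and strengthening its guard.
\end{corollary}
\begin{proof}
Such a set consists of witnesses of \ref{loop:e}.
It is infinite, as the update increases $x$.
\end{proof}

To address eventual non-termination, let $\TT_{delay}$ result from \ref{loop:e} by adding a variable $t$, which is never changed, and conjoining $t>0 \land x>t$ to the guard.

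\begin{corollary}[Eventual Non-Termination]
\label{cor:eventual}
The linear formula $t>0 \land x=1 \land y=2 \land z=1$ describes infinitely many eventually non-terminating inputs of $\TT_{delay}$, whose orbits are pairwise disjoint.
Every $\Poly$-certificate for $\TT_{delay}$ is finite, and thus meets only finitely many of these orbits.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:witnesses}, the witnesses of $\TT_{delay}$ are the vectors $(t,x,y_x,z_x)$ with $0<t<x$.
The input $(t,1,2,1)$ reaches one of them after $t$ updates, and $t$ is constant on each orbit.
Lemma~\ref{lem:signs} is uniform in $t$, so the proof of Theorem~\ref{thm:poly} shows that $x$ is bounded on the models of any $\Poly$-certificate.
For each $x$, there are only finitely many witnesses.
\end{proof}

\section{Certificates with Exponentiation or Division}
\label{sec:extensions}

\subsection{Certificates with Exponentiation}

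We call a subset of $\RR^d$ or a real function \emph{definable} if it is first-order definable in the ordered field of reals with the function $v \mapsto \eu^v$ and arbitrary real constants.
A \emph{tame formula} is a Boolean combination of congruences and conditions $\vec{x} \in S$ with definable $S$.
Every $\Exp$-formula is tame, and tame formulas may also use logarithms, roots, and exact division of real numbers.
\emph{Tame certificates} are defined like $\LL$-certificates.

We use a second queue, in which the denominator is a definable function of $x$:
\begin{equation}
  \label{loop:theta}\tag{\ensuremath{\TT_{theta}}}
  \While{x>1 \land z>0 \land y>z}{\mat{x\\y\\z} \leftarrow \mat{2x\\2x^3y\\2x^4z-2x^3y+2x^2+1}}
\end{equation}
Its analysis rests on the series $T(\alpha)=\sum_{k\geq0}2^{-k(k-1)/2}\alpha^k$ and on four known results.

\begin{fact}[Tschakaloff \cite{tschakaloff}]
\label{fact:tschakaloff}
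If $\alpha_1,\ldots,\alpha_r$ are non-zero rationals and no $\alpha_j/\alpha_k$ with $j \neq k$ is an integer power of $2$, then $1,T(\alpha_1),\ldots,T(\alpha_r)$ are linearly independent over $\QQ$.
\end{fact}

\begin{fact}[P\'olya, Popken; see \cite{mahler}]
\label{fact:popken}
If a power series $\sum_k c_k\alpha^k$ with rational coefficients satisfies a non-trivial algebraic differential equation, then there is a $K$ such that $c_k=0$ or $|c_k| \geq \eu^{-Kk(\log k)^2}$ for all large $k$.
In particular, $T$ satisfies no such equation.
\end{fact}

\begin{fact}[O-Minimality \cite{wilkie,vdd}]
\label{fact:omin}
Each definable subset of $\RR$ is a finite union of points and intervals, and their number is bounded in each definable family.
For each $k$, a definable function of one variable is $k$ times continuously differentiable outside a finite set.
It has a limit in $\RR\cup\{\pm\infty\}$ at infinity.
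\end{fact}

\begin{fact}[Implicit Definitions \cite{wilkie,joneswilkie}]
\label{fact:implicit}
For each definable $h:\RR\to\RR$ there are definable functions $h_1=h,h_2,\ldots,h_r$ and real polynomials $Q_1,\ldots,Q_r$ with the following property.
For all large $x$, the vector $(h_1(x),\ldots,h_r(x))$ solves the system $Q_j(x,\eu^x,v_1,\eu^{v_1},\ldots,v_r,\eu^{v_r})=0$, $1 \leq j \leq r$, and the Jacobian of this system w.r.t.\ $v_1,\ldots,v_r$ is invertible there.
\end{fact}

Let $\vartheta(x)=T(1/x)-1$ and $Y(x)=2^{(3(\log_2x)^2-\log_2x)/2}$.
The function $Y$ is definable and grows faster than every power of $x$.

\begin{lemma}[Witnesses of \ref{loop:theta}]
\label{lem:witnesses-theta}
The witnesses of \ref{loop:theta} are precisely the vectors $(x,Y(x),Z(x))$ with $x \in \{2,4,8,\ldots\}$ and $Z(x)=Y(x)\,\vartheta(x)-\vartheta(x^2)$.
\end{lemma}
\begin{proof}
The function $\vartheta$ is strictly decreasing, and $0<\vartheta(x)<1$ for $x \geq 2$.
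We have $\vartheta(2x)=x\,\vartheta(x)-1$, and hence $\vartheta(4x^2)=2x^4\vartheta(x^2)-2x^2-1$.
It follows that the update multiplies $E=z-y\,\vartheta(x)+\vartheta(x^2)$ by $2x^4$, and $E/y$ by $x$.
The guard implies $x \geq 2$ and $|E/y|<2$, so every witness satisfies $E=0$.
This is a non-trivial rational linear relation between $1$, $T(1/x)$, and $T(1/x^2)$.
By Fact~\ref{fact:tschakaloff}, $x$ is a power of $2$.
By the same fact, $\vartheta(x)$ is irrational, so each $x$ admits at most one integer solution $(y,z)$ of $E=0$.

Conversely, $E=0$ holds at $(1,1,0)$ and thus on its orbit.
After $n \geq 1$ updates, we have $x=2^n$ and $y=\prod_{j<n}2^{3j+1}=Y(x)$, and hence $z=Z(x)$.
As $0<Z(x)<Y(x)$, the guard holds at all of these vectors.
\end{proof}

\begin{theorem}[Finiteness of Certificates with Exponentiation]
\label{thm:exp}
The $\Poly$-loop \ref{loop:theta} has infinitely many witnesses, but all of its tame certificates, and thus all of its $\Exp$-certificates, are finite.
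\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:witnesses-theta}.
Assume that $\psi$ is an infinite tame certificate with modulus $M$.
For infinitely many powers $x$ of $2$, it holds at $(x,Y(x),Z(x))$ and fails at $(x,Y(x),Z(x)+M)$.
Its congruences do not separate these two vectors.
So there is a definable set $S$ that contains exactly one of them for infinitely many such $x$.
For these $x$, the set
\[
  S_x=\{z \in \RR \mid (x,Y(x),z) \in S\}
\]
has a boundary point between $Z(x)$ and $Z(x)+M$.
By Fact~\ref{fact:omin}, the number of boundary points of $S_x$ is bounded, and the $k$-th smallest one (or $0$, if there is none) is a definable function of the real variable $x$.
Dividing a suitable one of these functions by $Y$, we get a definable $h$ such that
\begin{equation}
  \label{eq:close}
  |h(x)-\vartheta(x)| \leq (M+1)/Y(x) \qquad \text{for an unbounded set of $x$.}
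\end{equation}

Let $\vartheta_N(x)=\sum_{k=1}^N2^{-k(k-1)/2}x^{-k}$ for $N \geq 1$.
By \eqref{eq:close}, the definable set of all $x>1$ with $|h(x)-\vartheta_N(x)|<x^{-N}$ is unbounded.
So it contains all large $x$.
If a definable function $f$ is $O(x^{-N})$, then $f'$ is $O(x^{-N-1})$.
Indeed, $f'(x)/(-Nx^{-N-1})$ has a limit by Fact~\ref{fact:omin}, and by l'H\^opital's rule this is also the limit of the bounded function $f(x)/x^{-N}$.
We apply this repeatedly to $h-\vartheta_N$.
As $N$ is arbitrary, it follows for each $j$ that the asymptotic expansion of $h^{(j)}$ is $\vartheta^{(j)}$, read as a power series in $1/x$.

Now take $h_1,\ldots,h_r$ from Fact~\ref{fact:implicit}, and consider the field of germs at infinity that is generated over $\RR$ by $x$, $\eu^x$, the $h_j$, and the $\eu^{h_j}$.
Implicit differentiation shows that it contains all $h_j'$, so it is closed under differentiation.
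Its transcendence degree is finite, and hence $Q(h,h',\ldots,h^{(s)})=0$ holds for some $s$ and some non-zero real polynomial $Q$.
Passing to asymptotic expansions yields $Q(\vartheta,\vartheta',\ldots,\vartheta^{(s)})=0$.
With $\alpha=1/x$ and $\frac{d}{dx}=-\alpha^2\frac{d}{d\alpha}$, this is a non-trivial algebraic differential equation for $T$, which contradicts Fact~\ref{fact:popken}.
\end{proof}

\subsection{Certificates with Division}

Integer division by a variable is not tame.
If it is available in certificates and guards, then two variables suffice:
\begin{equation}
  \label{loop:fac}\tag{\ensuremath{\TT_{fac}}}
  \While{x>0 \land y>0 \land y^2+y = x\cdot\big((y^2+y)\idiv x\big)}{\mat{x\\y} \leftarrow \mat{x+1\\x\,y}}
\end{equation}
The last condition states that $x$ divides $y(y+1)$.

\begin{lemma}[Witnesses of \ref{loop:fac}]
\label{lem:witnesses-fac}
The witnesses of \ref{loop:fac} are precisely the vectors $(x,(x-1)!)$ with $x \geq 5$.
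\end{lemma}
\begin{proof}
Let $(x,y)$ be a witness, let $c=(x-1)!$, and let $p>\max(x,y,c)$ be a prime.
The orbit contains $(p,u)$ with $cu=y\,(p-1)!$, so $cu \equiv -y \pmod p$ by Wilson's theorem.
Since $p$ divides $u(u+1)$, it also divides $y(c-y)$.
Thus, $y=c$.
At $(x,(x-1)!)$, the guard holds for primes $x$ by Wilson's theorem, and for composite $x>4$ since $x$ divides $(x-1)!$.
It fails for $x=4$.
\end{proof}

When $y$ is much larger than $x$, division can be replaced by division of polynomials in $y$.
The following lemma adapts an argument of Mansour, Schieber, and Tiwari \cite{mst}.

\begin{lemma}[Elimination of Division]
\label{lem:div}
For each $\Div$-expression $p(x,y)$ there is a $C \in \NN$ with the following property.
For all integers $x \geq 2$ and $y_0 \geq x^C$, there are an integer $1 \leq m \leq x^C$ and a polynomial $f \in \ZZ[y]$ of degree at most $C$ with coefficients of absolute value at most $x^C$ such that
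\[
  p(x,y)=f(y)/m \qquad\text{for all integers $y \geq x^C$ with $y \equiv y_0 \pmod m$.}
\]
\end{lemma}
\begin{proof}
We use induction on $p$, and note that $C$ may always be enlarged.
Variables and constants are immediate.
Let $p_1$ and $p_2$ be represented by $f_1/m_1$ and $f_2/m_2$.
For their sum, difference, and product, we take $m=m_1m_2$.

For $p_1 \idiv p_2$, let $g_1=m_2f_1$ and $g_2=m_1f_2$.
If one of them is zero, we take $f=0$ and $m=m_1m_2$.
Otherwise, pseudo-division yields $l\,g_1=q\,g_2+r$ with a positive integer $l$, with $q,r \in \ZZ[y]$, and with $\deg r<\deg g_2$.
This takes a bounded number of ring operations on the coefficients, so $l$ and the coefficients of $q$ and $r$ are bounded by $x^{O(1)}$.
Hence, for $C$ large enough and all $y \geq x^C$, we have $g_2(y) \neq 0$ and $|r(y)/g_2(y)|<1$, and the sign of $r(y)/g_2(y)$ does not depend on $y$.
So there is a fixed $\varepsilon \in \{0,1\}$ with $\lfloor l\,g_1(y)/g_2(y) \rfloor=q(y)-\varepsilon$.
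Let $\rho$ be the remainder of $q(y_0)-\varepsilon$ modulo $l$.
If $y \geq x^C$ and $y \equiv y_0 \pmod{l\,m_1m_2}$, then
\[
  p_1(x,y) \idiv p_2(x,y) = \left\lfloor \frac{q(y)-\varepsilon}{l} \right\rfloor = \frac{q(y)-\varepsilon-\rho}{l}.
\]
Thus, we can take $m=l\,m_1m_2$ and $f=m_1m_2\,(q-\varepsilon-\rho)$.
\end{proof}

\begin{theorem}[Finiteness of Certificates with Division]
\label{thm:div}
The $\Div$-loop \ref{loop:fac} has infinitely many witnesses, but all of its $\Div$-certificates are finite.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:witnesses-fac}.
Let $\psi$ be a $\Div$-certificate, and let $C$ satisfy Lemma~\ref{lem:div} for all of its inequations.
Let $x \geq 5$ be so large that $y_0=(x-1)! > x^C+1$.
Let $M$ be the product of the modulus of $\psi$ and the numbers $m$ from Lemma~\ref{lem:div}.
Each of the polynomials $f$ is zero or has no root above $x^C+1$.
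So $\psi$ has the same truth value at $(x,y_0)$ and at $(x,y_0+M)$.
The latter vector is not a witness, so $\psi$ fails at both.
\end{proof}

\subsection{Certificates with Exponentiation \emph{and} Division}

The last two theorems have no common generalization.
The reason is a theorem of Mazzanti \cite{mazzanti}: every Kalm\'ar elementary function on $\NN$ is a composition of constants, addition, truncated subtraction, integer division, and $a \mapsto 2^a$.

\begin{theorem}[Infinite Certificates in the Full Language]
\label{thm:full}
Every $\Full$-loop with infinitely many witnesses has an infinite $\Full$-certificate.
\end{theorem}
\begin{proof}
For $a,b \in \NN$, we have $\max(a-b,0)=(a-b)\cdot((2a+2)\idiv(a+b+2))$.
So by Mazzanti's theorem and a case distinction on the signs of the variables, every elementary subset of $\ZZ^d$ is defined by a $\Full$-formula.
It remains to find an infinite elementary set of witnesses.
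Let $\|\cdot\|$ be the maximum norm.
The guard and the update are elementary, and there are only $(2\|\vec{x}\|+1)^d$ integer vectors of norm at most $\|\vec{x}\|$.
Hence, following an orbit until it repeats a vector or exceeds the norm $\|\vec{x}\|$ takes time that is elementary in $\|\vec{x}\|$.

If some witness $\vec{x}_0$ has an infinite orbit, take all $\vec{x}$ that occur in this orbit before any vector of larger norm.
This set is infinite and elementary.
Otherwise, take all $\vec{x}$ whose orbit satisfies the guard and contains no vector of norm larger than $\|\vec{x}\|$.
This set is elementary, too.
From the finite orbit of each witness, it contains the vectors of maximal norm.
So it is unbounded.
\end{proof}

\section{Certificates for Linear Loops}
\label{sec:lin}

For linear loops, we use the following consequence of the Subspace Theorem.

\begin{fact}[Growth of Recurrences \cite{evertse,fuchsheintze}]
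\label{fact:growth}
Let $u(n)=\sum_{j=1}^r p_j(n)\lambda_j^n$, where the $p_j$ are non-zero polynomials with algebraic coefficients, the $\lambda_j$ are non-zero algebraic integers, and no $\lambda_j/\lambda_k$ with $j \neq k$ is a root of unity.
If $1<\rho<\max_j|\lambda_j|$, then $|u(n)|>\rho^n$ for all large $n$.
\end{fact}

\begin{theorem}[Infinite Linear Certificates]
\label{thm:lin}
Every $\Lin$-loop with infinitely many witnesses has an infinite $\Lin$-certificate.
\end{theorem}
\begin{proof}
Let $\vec{a}(\vec{x})=A\vec{x}+\vec{b}$ and $B=\mat{A&\vec{b}\\0&1}$.
After unrolling, we may assume that $\ker B=\ker B^2$ and that no quotient of distinct non-zero eigenvalues of $B$ is a root of unity.
As $1$ is an eigenvalue of $B$, no other eigenvalue is a root of unity.
For a witness $\vec{x}$, the primary decomposition of $B$ over $\QQ$ gives
\[
  \vec{a}^n(\vec{x})=\vec{p}(n)+\vec{v}(n), \qquad \vec{p}(n+1)=A\vec{p}(n)+\vec{b}, \qquad \vec{v}(n+1)=A\vec{v}(n) \qquad (n \geq 1).
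\]
Here, $\vec{p}$ is a vector of rational polynomials, and the entries of $\vec{v}(n) \in \QQ^d$ are exponential polynomials whose bases are eigenvalues other than $0$ and $1$.
If $\vec{v}$ is zero and $\vec{p}$ is constant for every witness, then $\varphi(\vec{x}) \land \varphi(\vec{a}(\vec{x})) \land \vec{a}^2(\vec{x})=\vec{a}(\vec{x})$ defines the set of all witnesses, and we are done.

Otherwise, fix a witness where this fails.
Let $\vec\delta(n)=\vec{v}(n)$ if $\vec{v}$ is not identically zero, and $\vec\delta(n)=\vec{p}(n+1)-\vec{p}(n)$ otherwise.
Then $\vec\delta(n+1)=A\vec\delta(n)$, and $\vec\delta(n) \neq \vec{0}$ for large $n$.
Consider an inequation $\ell(\vec{x})+c>0$ of the guard, where $\ell$ is a linear form, and assume that $\ell(\vec\delta(n))$ is not identically zero.
We claim that $\ell(\vec\delta(n))$ and $\ell(\vec{a}^n(\vec{x}))+c$ have the same non-zero sign for all large $n$.
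If $\vec{v}$ is zero, this holds because a non-constant polynomial and its forward difference have leading coefficients of the same sign.
Otherwise, the bases of the rational sequence $\ell(\vec{v}(n))$ are non-zero algebraic integers, are closed under conjugation over $\QQ$, and are not roots of unity.
By Kronecker's theorem, one of them has absolute value greater than $1$.
So $|\ell(\vec{v}(n))|$ eventually exceeds $|\ell(\vec{p}(n))+c|$ by Fact~\ref{fact:growth}, which proves the claim.

Choose $n_0$ so large that the claim holds for all inequations and all $n \geq n_0$, and that $\vec\delta(n_0) \neq \vec{0}$.
Choose an integer $K>0$ such that the entries of $K\vec\delta(n_0)$ are integer multiples of the modulus of the guard.
Then the same holds for $K\vec\delta(n)$ with $n \geq n_0$.
For $j \in \NN$, the orbit of
\[
  \vec{a}^{n_0}(\vec{x})+jK\vec\delta(n_0)
\]
consists of the vectors $\vec{a}^{n}(\vec{x})+jK\vec\delta(n)$ with $n \geq n_0$.
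Each of them satisfies the same atoms of the guard as $\vec{a}^{n}(\vec{x})$.
So we have found an infinite arithmetic progression of witnesses, and it is defined by a $\Lin$-formula.
\end{proof}

This proof shows existence and does not provide an algorithm.
Moreover, the resulting certificate need not describe a recurrent set.
The following loop shows that this cannot be avoided once guards may contain disjunctions.
\begin{equation}
  \label{loop:rot}\tag{\ensuremath{\TT_{rot}}}
  \While{w>0 \land (y>w \lor -y>w)}{\mat{x\\y\\w} \leftarrow \mat{2x-11y\\11x+2y\\5w}}
\end{equation}

\begin{theorem}[A Linear Loop Without Tame Recurrent Sets]
\label{thm:rot}
The $\Lin$-loop \ref{loop:rot} has infinitely many witnesses, but none of its recurrent sets is defined by a tame formula.
\end{theorem}
\begin{proof}
We identify $(x,y)$ with $z=x+\iu y \in \ZZ[\iu]$ and let $\gamma=2+\iu$.
Then the update is $(z,w)\mapsto(\gamma^3z,|\gamma|^2w)$.
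The quotient $\gamma/\bar\gamma=(3+4\iu)/5$ is not an algebraic integer, so it is not a root of unity.
As $|\gamma^3|>5$, Fact~\ref{fact:growth} gives $|\Imag\gamma^{3n}|>5^n$ for all large $n$.
Hence, $(\gamma^{3n},5^n)$ is a witness for all large $n$.

Assume that a tame formula with modulus $M$ defines a recurrent set $R$, and let $(z_0,w_0) \in R$.
Then $z_0 \neq 0$ and $w_0>0$.
The map $\Phi(\zeta)=(z_0\zeta^3,w_0|\zeta|^2)$ is given by integer polynomials in the real and imaginary parts of $\zeta$, and it satisfies $\vec{a}(\Phi(\zeta))=\Phi(\gamma\zeta)$.
So $\Phi(\gamma^n) \in R$ for all $n \in \NN$.
The powers of $\gamma$ are eventually periodic modulo $M$.
Thus, some residue class $\Lambda$ of $\ZZ[\iu]$ modulo $M$ contains $\gamma^n$ for all $n$ in an infinite arithmetic progression.
The congruences of the formula have constant truth values on $\Phi(\Lambda)$.
So there is a definable $S \subseteq \CC=\RR^2$ such that
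\[
  \Phi(\zeta) \in R \iff \zeta \in S \qquad\text{for all } \zeta \in \Lambda.
\]

By Fact~\ref{fact:omin}, each ray from the origin is eventually inside or eventually outside $S$.
Which case applies, and from which distance on, are definable functions of the direction.
On some open arc of directions, the former is constant and the latter is bounded.
So there is an open sector whose part $\Sigma$ outside some disk is contained in $S$ or disjoint from $S$.
The directions of the powers $\gamma^n \in \Lambda$ are dense, so one of these powers lies in $\Sigma$.
Hence, $\Sigma \subseteq S$.

The equation $\Imag(z_0\zeta^3)=0$ describes three lines through the origin, at angles of $60^\circ$.
Since $\tan 60^\circ$ is irrational, one of them, say $L$, has irrational slope.
So do all lines $\gamma^{-m}L$ with $m \in \NN$, and their directions are dense.
Fix $m$ such that $\gamma^{-m}L$ passes through the sector.
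A ray of irrational slope is dense modulo $M\ZZ[\iu]$.
Thus, there are points $\zeta \in \Lambda\cap\Sigma$ whose distance $\varepsilon$ from $\gamma^{-m}L$ is arbitrarily small.
They satisfy $\Phi(\zeta) \in R$, and hence $\Phi(u) \in R$ for $u=\gamma^m\zeta$.
If $\theta$ is the angle between $u$ and $L$, then
\[
  |\Imag(z_0u^3)| = |z_0|\,|u|^3\,|\sin3\theta| \leq 3\,|z_0|\,|u|^3\,|\sin\theta| = 3\,|z_0|\,|\gamma|^m\,\varepsilon\,|u|^2.
\]
For small $\varepsilon$, this is at most $w_0|u|^2$.
So $\Phi(u) \in R$ violates the guard, a contradiction.
\end{proof}

\section{Related Work}
\label{sec:related}

We first compare our results with other work on non-termination, and then we name the sources of our constructions.

\subsection{Related Work on Certificates and Invariants}

Recurrent sets were introduced by Gupta et al.\ \cite{gupta}.
Monotonic recurrent sets \cite{bdg} and geometric non-termination arguments \cite{leike} are prominent proof formats for linear loops; see \cite{survey} for a survey.
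The decision procedures for conjunctive linear loops in \cite{cav19,how} work with eventual non-termination, and \cite{hark} studies how to obtain actual witnesses for a class of polynomial loops.
The transformation problem of \cite{ff} arose from these procedures.
Corollary~\ref{cor:eventual} concerns the larger class of polynomial loops to which the calculus of \cite{ff} applies.
It makes no claim about the classes from \cite{cav19,how,hark}.

Closest to our lower bounds are results on definability.
Dai and Xia \cite{daixia} show that the set of all non-terminating real inputs of a linear loop need not be semi-algebraic.
Fijalkow et al.\ \cite{fijalkow} and Almagor et al.\ \cite{almagor} determine when the orbit of a \emph{given} point under a linear map has a semi-algebraic or o-minimal invariant that avoids a target.
Blass and Gurevich \cite{blass} show that computable invariants do not suffice to prove partial correctness.
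In each case, the set to be described must contain prescribed points.
A certificate may choose its points freely and need not be closed under the update.
We are not aware of an earlier example with infinitely many witnesses where all certificates are finite.
The use of dense rotations against o-minimal sets in Theorem~\ref{thm:rot} follows \cite{fijalkow,almagor}.
Our proof additionally has to cover all initial points, congruences, and sets that are invariant only on their integer points.

Termination over $\ZZ$ is undecidable for linear updates with polynomial guards \cite{xiazhang}.
For non-deterministic linear-constraint loops, Zhao, Zhao, and Gan \cite{zzg} prove that non-termination is $\Sigma^0_2$-complete, which excludes complete systems of effectively checkable proofs.
These results limit what can be computed or checked.
Ours limit what can be expressed, so they also apply to techniques with unlimited computational power.

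\subsection{Related Work on the Proof Techniques}

The recurrence \eqref{eq:xi-rec} is a textbook example of numerical instability \cite{muller}.
Kenison et al.\ \cite{kenison} relate positivity of holonomic sequences to such exceptional, minimal solutions.
What we add is the growing queue, which lets one integer orbit survive an instability that would otherwise require an irrational input.
Lemma~\ref{lem:measure} uses the classical combination of an auxiliary polynomial with Liouville's inequality.
That functions definable with the real exponential are differentially algebraic is a known consequence of \cite{wilkie}.
Lemma~\ref{lem:div} belongs to the lower-bound method for computations with integer division from \cite{mst,vddm}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We presented polynomial loops with conjunctive linear guards that have infinitely many witnesses, but only finite certificates in polynomial arithmetic (Section~\ref{sec:poly}), even with exponentiation (Section~\ref{sec:extensions}).
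No further technique with output in these languages can make the calculus of \cite{ff} cover more than finitely many inputs of these loops.
The same obstacle exists when guards and certificates may use integer division.
It disappears in linear arithmetic, and when exponentiation and division are combined.
For linear loops with disjunctive guards, a complete method with tame certificates has to go beyond recurrent sets (Section~\ref{sec:lin}).

Three questions remain open.
First, \ref{loop:fac} uses division in its guard, and we do not know whether some $\Poly$-loop with infinitely many witnesses has only finite $\Div$-certificates.
Second, we do not know whether two variables suffice for Theorem~\ref{thm:poly}.
Third, the update of \ref{loop:e} multiplies $y$ and $z$ by polynomials in the counter $x$, and it would be interesting to know whether a linear update with a polynomial guard can have the same effect.

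\end{document}
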